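# Sheared Boxes Solve Quadratically Constrained Quadratic Programs of Fixed Size with $O(\epsilon^{-n/3})$ Branch-and-Bound Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the shape of the cells changes the exponent in the worst-case node count of spatial branch-and-bound. Fix the number $n$ of variables, all bounded, and the number of constraints. Every quadratically constrained quadratic program can then be solved to absolute feasibility and optimality tolerance $\epsilon$ by a tree with $O(\epsilon^{-n/3})$ nodes. The cells are boxes cut by sheared grids, the bounds come from the first-level reformulation-linearization relaxation, and no regularity is assumed. In contrast, rectangles can require $\Omega(\epsilon^{-(n-3)/2})$ nodes, and products of triangles and rectangles can require $\Omega(\epsilon^{-(n/2-\lceil\sqrt{2n}\rceil)})$, even if the convex hull of $(x,xx^T)$ over each cell is used for bounding. Under a linear error bound to a semialgebraic set of dimension $d\ge1$, our count improves to $O(\epsilon^{-d/3})$. For $d$ divisible by three, this exponent is optimal among partitions whose cells have a bounded number of facets.

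## 1. Introduction

We study the size of branch-and-bound trees for the quadratically constrained quadratic program (QCQP)

$$\min_{x\in X}\{q_0(x)\mid q_k(x)\ge b_k\ \ \forall k\in M\},$$

where $q_k(x)=c_k^Tx+x^TQ_kx$, each $Q_k$ is symmetric, $M=\{1,\dots,m\}$, and $X$ is a box. Unless stated otherwise, the variables are scaled so that $X=[0,1]^n$. None of the functions need be convex or concave.

The classical method divides $X$ into rectangles and bounds each product of variables by its envelopes [2, 14]. It reaches tolerance $\epsilon$ in $O(\epsilon^{-n/2})$ nodes. Raber [16] uses simplices instead, and Linderoth [13] uses Cartesian products of triangles and rectangles. Linderoth also examines which shape is better. He finds that triangles often reduce the computational effort, but his maximum envelope errors are constant multiples of the area for every shape studied. Later work gives convex hulls and envelopes over triangles and polygons [3, 10] and optimizes the constants for triangulations [6]. Ahmadi *et al.* [1] give convergent partitioning schemes whose certificates have fixed degree.

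In this work, we show that shape affects the exponent. For fixed $n$ and $m$, every QCQP has a tree with $O(\epsilon^{-n/3})$ nodes whose bounds come from linear programs. Rectangular branching is stopped at side length about $\epsilon^{1/3}$, rather than $\epsilon^{1/2}$, and each surviving box is cut by one sheared grid. More generally, $n$ can be replaced by the number $d$ of degrees of freedom of Definition 2. For the usual quadratic reformulation of a polynomial program, $d$ is the number of original variables.

We complement this with lower bounds, valid for all relaxations obtained by convexifying $(x,xx^T)$ over a cell. Rectangles cannot attain the exponent $n/3$ when $n\ge10$, and products of triangles and rectangles cannot when $n\ge79$. We also give bilinear programs, one for each $d$ divisible by three, on which triangles do help. On these, rectangles have exponent $d/2$, products of triangles and intervals have exponent $d/3$, and no cells with a bounded number of facets have a smaller exponent.

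The closest earlier work concerns convergence order and the cluster problem [4, 7, 20]. Kannan and Barton [12] treat constrained problems and give conditions for first- and second-order convergence on boxes. Third-order methods for smooth objectives over simple domains are given by Fowkes, Gould, and Farmer [9] and by Dym [8], who obtain the higher order from the bounding procedure. Vavasis [19] subdivides along eigenvectors for linearly constrained problems, which gives exponent $k/2$ when the objective has $k$ negative eigenvalues. We know of no earlier bound of order $\epsilon^{-n/3}$ for arbitrary QCQP with a fixed linear relaxation. Our counting argument is inspired by Yomdin's quantitative Sard theory [21].

Section 2 defines the relaxations and collects some tools. Section 3 describes the partitioning scheme, and Section 4 bounds its size. Section 5 proves the lower bounds.

## 2. Relaxations for QCQP

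### 2.1. Relaxations Over Polytopes

For a quadratic $f(x)=f(0)+c^Tx+x^THx$ and a pair $(x,Z)$ with $Z$ symmetric, write $\langle f\rangle=f(0)+c^Tx+H\bullet Z$. Let $P\subseteq X$ be a polytope defined by affine inequalities $\alpha_i\ge0$. The first-level reformulation-linearization bound [18] is

$$v_{LP}(P)=\min\{\langle q_0\rangle\mid x\in P,\ \ \langle\alpha_i\alpha_j\rangle\ge0\ \forall i,j,\ \ \langle q_k\rangle\ge b_k\ \forall k\in M\}.$$

We call this linear program $LP(P)$. On a box it is McCormick's relaxation. By Farkas' lemma, its constraints imply $\langle\alpha\alpha'\rangle\ge0$ for all affine $\alpha,\alpha'$ that are nonnegative on $P$. In particular, its feasible set shrinks when $P$ does.

For lower bounds on tree size we allow the *hull bound*

$$v_H(P)=\min\{\langle q_0\rangle\mid (x,Z)\in\operatorname{conv}\{(y,yy^T)\mid y\in P\},\ \ \langle q_k\rangle\ge b_k\ \forall k\in M\}.$$

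It is at least as strong as $v_{LP}$, its semidefinite strengthening, and the relaxations of [13]. A minimum over the empty set is $+\infty$.

**Lemma 1.** *Let $E$ be nonsingular with columns $e_1,\dots,e_n$, and let $P\subseteq x^0+E[0,1]^n$. If $(x,Z)$ is feasible for $LP(P)$, then every quadratic $f$ with matrix $H$ satisfies*

$$|\langle f\rangle-f(x)|\le\frac14\sum_{i,j}|e_i^THe_j|.$$

*Proof.* The affine coordinates $t=E^{-1}(x-x^0)$ lie in $[0,1]$ on $P$. Hence $\max\{0,t_i+t_j-1\}\le\langle t_it_j\rangle\le\min\{t_i,t_j\}$, which gives $|\langle t_it_j\rangle-t_it_j|\le1/4$. In these coordinates the matrix of $f$ is $E^THE$. □

### 2.2. Trees and Tolerances

A *tree* has root $X$, and each internal node is split into two closed parts by a hyperplane. It is a *$k$-variable tree* if each hyperplane involves at most $k$ variables. Rectangular branching has $k=1$, and the schemes of [13] have $k=2$.

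**Definition 1.** *A point $x\in X$ is $\epsilon$-feasible if $q_k(x)\ge b_k-\epsilon$ for all $k\in M$. Let $v_\epsilon$ be the minimum of $q_0$ over such points. A finite family of polytopes with union $X$ is an $\epsilon$-certificate for a bound $v(\cdot)$ if every member satisfies $v(P)\ge v_\epsilon-\epsilon$.*

When $v_\epsilon$ is finite, the leaves of a tree form an $\epsilon$-certificate exactly when some $\epsilon$-feasible incumbent fathoms them all with optimality tolerance $\epsilon$.

**Definition 2.** *Let $1\le d\le n$. QCQP has at most $d$ degrees of freedom if there are a semialgebraic set $V\subseteq\mathbb R^n$ of dimension at most $d$ and a constant $\kappa$ such that, for every $\delta>0$, each $\delta$-feasible point is within distance $\kappa\delta$ of a point of $V$.*

Every QCQP satisfies this with $d=n$ and $V=\mathbb R^n$. If each variable $x_j$ with $j>d$ is defined by a constraint $x_j=x_ix_{i'}$ with $i,i'<j$, then it holds with $V$ the solution set of these equations.

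### 2.3. Geometric Tools

We use two standard facts about convex bodies [17]. First, a $k$-dimensional compact convex set $S$ with centroid $g$ satisfies

$$-(S-g)\subseteq k(S-g),\qquad\text{and hence}\qquad S-S\subseteq(k+1)(S-g).\tag{1}$$

Second, an origin-symmetric convex body $D\subset\mathbb R^k$ has a John ellipsoid $\mathcal E$ with $\mathcal E\subseteq D\subseteq\sqrt k\,\mathcal E$. We also need the following covering bound.

**Theorem 1 (Yomdin and Comte [21, Chapter 5]).** *For a semialgebraic family of sets of dimension at most $d$, there is a constant $C$ with the following property. If $0<h\le\rho$, the intersection of any member with any ball of radius $\rho$ can be covered by at most $C(\rho/h)^d$ balls of radius $h$.*

**Lemma 2.** *Let $H$ be symmetric and $h(u)=u^THu$. If $|h(y-y')|\le\theta$ for all $y,y'\in\Gamma$, then $|u^THu'|\le2\theta$ for all $u,u'$ in the closed convex hull of $\Gamma-\Gamma$.*

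*Proof.* Use bilinearity and the identity

$$2(y_1-y_2)^TH(y_3-y_4)=h(y_1-y_4)+h(y_2-y_3)-h(y_1-y_3)-h(y_2-y_4).\qquad\square$$

## 3. Shear-Based Branch-and-Bound

In Sections 3 and 4, QCQP has at most $d$ degrees of freedom, $0<\epsilon\le1$, and $\tau\le v_\epsilon$ is a real target value. Constants may depend on the instance, $V$, and $\kappa$. They never depend on $\epsilon$, $\tau$, the node, or the scale $r$ introduced below.

Define the polytope

$$R(P)=\{x\mid\text{some }(x,Z)\text{ is feasible for }LP(P)\text{ with }\langle q_0\rangle\le\tau-\epsilon\}.$$

A node is *fathomed* if $R(P)=\emptyset$. If $P'\subseteq P$, then $R(P')\subseteq R(P)\cap P'$.

### 3.1. Nearly Stationary Multipliers

Let $G\ge1$ be a Lipschitz constant of all the $q_k$ on $[-1,2]^n$ in the maximum norm, and let $L\ge1$ bound the spectral norms of the $Q_k$. Put $\eta=\epsilon/(1+G)$. Let $f_1,\dots,f_N$, with $N=m+2n+1$, be the functions

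$$q_0-\tau+\epsilon-\eta,\qquad b_k-q_k-\eta,\qquad -x_i-\eta,\qquad x_i-1-\eta,$$

and let $F=\max_kf_k$. Then

$$F\ge0\quad\text{on }\mathbb R^n.\tag{2}$$

Indeed, if $F(y)<0$, the projection of $y$ onto $X$ moves each coordinate by less than $\eta$. It is therefore $\epsilon$-feasible with objective value less than $\tau$, which is impossible.

Any pair $(x,Z)$ witnessing $x\in R(P)$ satisfies

$$\langle f_k\rangle\le-\eta,\qquad k=1,\dots,N.\tag{3}$$

Put $C_1=n^2L/4$. If $B$ is a cube of side $s$ and $x\in R(B)$, Lemma 1 gives

$$F(x)\le C_1s^2-\eta,\qquad\|x-y\|\le\kappa C_1s^2\ \text{ for some }y\in V.\tag{4}$$

For $\lambda$ in the unit simplex $\Delta^N$, let $f_\lambda=\sum_k\lambda_kf_k$, and let $H_\lambda$ be its matrix.

**Lemma 3.** *For every $x\in\mathbb R^n$ there is $\lambda\in\Delta^N$ with $\|\nabla f_\lambda(x)\|^2\le12Lf_\lambda(x)$.*

*Proof.* The functions $f_k(y)+2L\|y-x\|^2$ are strongly convex. Let $y^*$ minimize their maximum. By the optimality condition, some convex combination of the functions active at $y^*$ is minimized at $y^*$. Let $\lambda$ be its weights. Its minimum value is $F(y^*)+2L\|y^*-x\|^2\ge0$. Thus

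$$f_\lambda(x)+\nabla f_\lambda(x)^Tu+3L\|u\|^2\ge0\qquad\forall u\in\mathbb R^n.$$

Take $u=-\nabla f_\lambda(x)/(6L)$. □

Let $r\le1$ be a power of two with $\kappa C_1r\le1$. For $a>0$, define the polytope

$$\Lambda_a(y)=\{\lambda\in\Delta^N\mid\|\nabla f_\lambda(y)\|_\infty\le ar,\ \ f_\lambda(y)\ge-ar^2\}.$$

By Taylor's formula, for each $a$ there is a constant $a'$ such that $\Lambda_a(y)\subseteq\Lambda_{a'}(y')$ whenever $\|y-y'\|_\infty\le2r$.

Let $B$ be a cube of side $r$ with center $x_B$. For $x\in R(B)$, the multiplier of Lemma 3 satisfies $0\le f_\lambda(x)\le F(x)\le C_1r^2$, so $\|\nabla f_\lambda(x)\|=O(r)$. We can therefore fix a constant $a_1$ such that, with $\Lambda_B=\Lambda_{a_1}(x_B)$,

$$\text{for every }x\in R(B)\text{ there is }\lambda\in\Lambda_B\text{ with }f_\lambda(x)\ge0.\tag{5}$$

Thus only the functions $f_\lambda$ with $\lambda\in\Lambda_B$ need accurate relaxations on $B$.

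### 3.2. Partitioning Scheme

For a cube $B$ of side $r$ with $R(B)\ne\emptyset$, put

$$S_B=R(B)+[-r^2,r^2]^n,\qquad D_B=S_B-S_B.$$

A nonsingular matrix $E$ with columns $e_1,\dots,e_n$ is *admissible* for $B$ if

- (A1) every column lies in $D_B$;
- (A2) $|e_i^TH_\lambda e_j|\le\gamma r^3$ for all $i,j$ and all $\lambda\in\Lambda_B$;
- (A3) at least $n-d$ columns are multiples of coordinate vectors.

Here $\gamma>0$ is the constant of Lemma 5 below, which does not depend on $r$. That lemma also shows that admissible matrices exist. Let $r$ be the largest power of two satisfying the earlier restrictions and $n^2\gamma r^3/4<\eta$. Then $r=\Theta(\epsilon^{1/3})$.

*Phase 1.* Starting from $X$, bisect every unfathomed cube along all coordinates, until the unfathomed cubes have side $r$.

*Phase 2.* For each such cube $B$, choose an admissible $E$ maximizing $|\det E|$, and put $t=E^{-1}x$. Give $B$ level $0$. For $i=1,\dots,n$, process each node $P$ of level $i-1$ as follows.

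- Let $[\alpha,\beta]$ be the range of $t_i$ on $P\cap R(B)$.
- Cut $P$ along $t_i=j$ for every integer $j$ with $\lceil\alpha\rceil-1\le j\le\lfloor\beta\rfloor+1$.
- The two outer pieces, which may be empty, miss $R(B)$ and become leaves. Each inner slab meets $R(B)$ and receives level $i$.

Nodes of level $n$ are leaves. Each lies in a *tile* $E(j+[0,1]^n)$ with $j\in\mathbb Z^n$.

**Theorem 2.** *If $\tau\le v_\epsilon$, every leaf produced by this scheme is fathomed.*

*Proof.* This is immediate for the leaves of Phase 1 and for the outer pieces. Let $P\subseteq B$ have level $n$, and suppose that $(x,Z)$ witnesses $x\in R(P)$. Take $\lambda$ from (5). Lemma 1 and (A2) give

$$\langle f_\lambda\rangle\ge f_\lambda(x)-n^2\gamma r^3/4>-\eta,$$

contrary to (3). □

## 4. Size of the Tree

A single cube may need many tiles. We show that the total over all cubes is nevertheless $O(r^{-d})$.

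Fix a constant $a$ large enough for two properties to hold. First, $\Lambda_B\subseteq\Lambda_a(y)$ whenever $\|y-x_B\|_\infty\le2r$. Second, $F(y)\le ar^2$ whenever $y$ is within $\kappa C_1r^2$ of $R(B)$, which is possible by (4) and Lipschitz continuity. Define

$$Y=\{y\in V\cap[-1,2]^n\mid F(y)\le ar^2,\ \ \Lambda_a(y)\ne\emptyset\}.$$

By (4) and (5), every point of $R(B)$ is within $\kappa C_1r^2$ of a point of $Y$.

Across a set of diameter $r$, a quadratic form is normally of size $r^2$. The next lemma gains a factor of $r$.

**Lemma 4.** *The set $Y$ can be partitioned into $O(r^{-d})$ groups, each of diameter at most $r$ in the maximum norm, such that*

$$|(y-y')^TH_\lambda(y-y')|=O(r^3)$$

*whenever $y,y',y^0$ belong to one group and $\lambda\in\Lambda_a(y^0)$.*

*Proof.* The number of vertices of $\Lambda_a(y)$ is at most a constant $J$. List them lexicographically as $\lambda^1(y),\dots,\lambda^J(y)$, repeating the last if necessary. Put $s_k(y)=ar^2-f_k(y)\ge0$. For $\lambda\in\Lambda_a(y)$ we have $\sum_k\lambda_ks_k(y)\le2ar^2$, so

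$$s_k(y)\ge r\quad\Longrightarrow\quad\lambda_k\le2ar.\tag{6}$$

Let $\Phi(y)$ be the vector that lists, for all $j$ and $k$,

$$y,\qquad\lambda^j(y),\qquad\frac{\nabla f_{\lambda^j(y)}(y)}r,\qquad\min\Big\{\frac{\lambda^j_k(y)}r,2a\Big\},\qquad\min\Big\{\frac{s_k(y)}r,2\Big\}.$$

The gradient is taken with the multiplier held fixed. Every entry of $\Phi$ is bounded by a constant.

The graph of $\Phi$ over $Y$ is defined by one first-order formula over the reals, with $r$, $\epsilon$, $\tau$, and the problem data as parameters. By quantifier elimination, the sets $\Phi(Y)$ belong to one semialgebraic family. Their dimension is at most $d$, since semialgebraic maps do not increase dimension. By Theorem 1, $\Phi(Y)$ meets $O(r^{-d})$ cubes of a half-open grid of side $r$. The groups are the preimages of these cubes, so each entry of $\Phi$ varies by at most $r$ on a group.

Take $y,y'$ in one group and fix $j$. Write $\mu=\lambda^j(y)$, $\mu'=\lambda^j(y')$, and $u=y'-y$. Expanding $f_\mu$ about $y$ and $f_{\mu'}$ about $y'$ gives the identity

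$$u^T(H_\mu+H_{\mu'})u=\big(\nabla f_{\mu'}(y')-\nabla f_\mu(y)\big)^Tu-\sum_k(\mu'_k-\mu_k)\big(f_k(y')-f_k(y)\big).\tag{7}$$

The two gradients differ by at most $r^2$ in each coordinate, so the first term on the right is $O(r^3)$. For each term of the sum there are two cases.

- Both $s_k(y)$ and $s_k(y')$ are at most $2r$. The last entries of $\Phi$ give $|f_k(y')-f_k(y)|\le r^2$. Also $|\mu'_k-\mu_k|\le r$.
- One of them exceeds $2r$. The last entries of $\Phi$ show that both are at least $(2-r)r\ge r$. By (6), $\mu_k,\mu'_k\le2ar$, so the fourth entries of $\Phi$ give $|\mu'_k-\mu_k|\le r^2$. Also $|f_k(y')-f_k(y)|=O(r)$.

Hence both sides of (7) are $O(r^3)$. The vectors $\mu$ and $\mu'$ are within $O(r)$ of $\lambda^j(y^0)$, and $\|u\|=O(r)$. Therefore $|u^TH_{\lambda^j(y^0)}u|=O(r^3)$. Every $\lambda\in\Lambda_a(y^0)$ is a convex combination of the $\lambda^j(y^0)$, which completes the proof. □

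Let $\nu_B$ be the number of groups containing a point $y^0$ with $\|y^0-x_B\|_\infty\le2r$. Each group is counted for $O(1)$ cubes of the grid, so

$$\sum_B\nu_B=O(r^{-d}).\tag{8}$$

The convex hulls of the groups may overlap, so they do not themselves define a tree. We use them only to find one large tile in each cube. Condition (A2) is unaffected by translation, so that tile can be repeated.

**Lemma 5.** *There are constants $\gamma,c_0>0$ such that every unfathomed cube $B$ of side $r$ has an admissible matrix with $|\det E|\ge c_0\operatorname{vol}(S_B)/\nu_B$.*

*Proof.* For each of the $\nu_B$ groups, enlarge its closed convex hull by a ball of radius $(\kappa C_1+\sqrt n)r^2$. These sets cover $S_B$. One of them, arising from a group $\Gamma$, meets $S_B$ in a convex set $W$ of volume at least $\operatorname{vol}(S_B)/\nu_B$. Put

$$D=\operatorname{conv}\big((W-W)\cup[-r^2,r^2]^n\big)\subseteq D_B.$$

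Each vector of $D$ is within $O(r^2)$ of the closed convex hull of $\Gamma-\Gamma$, whose vectors have length $O(r)$. Moreover, $\Lambda_B\subseteq\Lambda_a(y^0)$ for some $y^0\in\Gamma$. Lemmas 2 and 4 therefore give a constant $\gamma$ with

$$|u^TH_\lambda u'|\le\gamma r^3\qquad\forall u,u'\in D,\ \lambda\in\Lambda_B.$$

Thus any matrix with columns in $D$ satisfies (A1) and (A2).

Let $u_1,\dots,u_n$ be the semiaxis vectors of the John ellipsoid of $D$, in order of decreasing length. Their lengths have product at least a constant times $\operatorname{vol}(D)\ge\operatorname{vol}(S_B)/\nu_B$. If $d=n$, take them as the columns of $E$.

Suppose that $d<n$. By (1), $S_B$ contains a $(d+1)$-dimensional ball of radius $\rho=\|u_{d+1}\|/(n+1)$. By (4), this ball lies within $O(r^2)$ of $V$. If $\rho\ge r^2$, Theorem 1 applied to $V$ covers it by $O((\rho/r^2)^d)$ balls of radius $O(r^2)$. Comparing $(d+1)$-dimensional volumes gives $\rho=O(r^2)$. Hence $\|u_i\|=O(r^2)$ for all $i>d$.

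By the Cauchy–Binet formula, some $d$ rows of $[u_1,\dots,u_d]$ have a minor of absolute value at least $\binom nd^{-1/2}\prod_{i\le d}\|u_i\|$. Complete $u_1,\dots,u_d$ with $r^2$ times the coordinate vectors of the other $n-d$ rows. The resulting matrix is admissible, and the absolute value of its determinant is at least a constant times $\prod_{i\le n}\|u_i\|$. □

**Theorem 3.** *Suppose that QCQP has at most $d$ degrees of freedom. For every $\epsilon\in(0,1]$, there is a $(d+1)$-variable tree with at most $C\epsilon^{-d/3}$ nodes whose leaves form an $\epsilon$-certificate for $v_{LP}$. Each leaf is defined by at most $4n$ inequalities, and $C$ does not depend on $\epsilon$.*

*In particular, every QCQP has such a tree with at most $C\epsilon^{-n/3}$ nodes, where $C$ depends only on $n$, $m$, and a bound on the entries of the $c_k$ and $Q_k$.*

*Proof.* Run the scheme with $\tau=v_\epsilon$. If $v_\epsilon=\infty$, take $\tau-\epsilon$ larger than every objective value attained in $LP(X)$, so that fathomed nodes have infeasible relaxations. By Theorem 2, the leaves form an $\epsilon$-certificate.

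By (4) and Theorem 1, there are $O(s^{-d})$ unfathomed cubes of side $s$. Summing over $s=1,\frac12,\dots,r$ shows that Phase 1 creates $O(r^{-d})$ nodes.

In Phase 2, every node with a level contains a node of level $n$, and distinct nodes of level $n$ in $B$ belong to distinct tiles that meet $R(B)$. The number of nodes in $B$ is thus at most a constant times the number $T_B$ of such tiles. By (A1), these tiles lie in $S_B+nD_B$. By (1) and Lemma 5,

$$T_B\le\frac{(n^2+n+1)^n\operatorname{vol}(S_B)}{|\det E|}=O(\nu_B).$$

Now (8) bounds the total by $O(r^{-d})=O(\epsilon^{-d/3})$.

A row of $E^{-1}$ is orthogonal to all but one column of $E$. By (A3), it has at most $d+1$ nonzero entries. Each leaf is defined by the $2n$ bounds of a cube and at most two bounds on each $t_i$. Finally, when $V=\mathbb R^n$, every constant above depends only on $n$, $m$, $G$, and $L$. □

Triangulating the leaves gives a certificate consisting of $O(\epsilon^{-d/3})$ simplices. For comparison, (2) and (4) show that Phase 1 alone terminates once $C_1s^2<\eta$. This recovers the rectangular bound $O(\epsilon^{-d/2})$.

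The value $v_\epsilon$ need not be known. The analysis of the scheme uses $\tau\le v_\epsilon$ only through the inequality $F(y^*)\ge0$ in Lemma 3. For an arbitrary $\tau$, solve the convex program of that lemma at one point of each nonempty $R(B)$, which checks that $\Lambda_B\neq\emptyset$, and at a point of $R(P)$ for any unfathomed leaf $P$. Within $O(\epsilon^{-d/3})$ nodes, either all leaves are fathomed or some $y^*$ has $F(y^*)<0$. In the latter case, its projection onto $X$ is $\epsilon$-feasible with value below $\tau$. Bisection on $\tau$ then costs a factor $O(\log(2/\epsilon))$.

## 5. Strength of Rectangular and Triangular Partitions

The lower bounds in this section apply to all certificates with the stated cell shapes, whether or not they come from a tree. Each instance is fixed as $\epsilon\to0$.

### 5.1. Worst-Case Instances

**Theorem 4.** *Let $n\ge4$.*

*(a) There is a QCQP in $n$ variables for which every $\epsilon$-certificate for $v_H$ consisting of boxes has $\Omega(\epsilon^{-(n-3)/2})$ members.*

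*(b) There is a QCQP in $n$ variables, with $2^{O(\sqrt n)}$ constraints, for which every $\epsilon$-certificate for $v_H$ consisting of polytopes defined by two-variable inequalities has $\Omega(\epsilon^{-(n/2-\lceil\sqrt{2n}\rceil)})$ members.*

*Proof.* Put $p=n-1$. Take $c=2$ in (a) and $c=\lceil\sqrt{2n}\rceil$ in (b). In (b) we may assume $n>2c$, since otherwise the claim is trivial.

Let $A$ be a $c\times p$ Vandermonde matrix with distinct nodes, so that any $c$ columns are independent. Let $U$ be a net of $2^{O(c)}$ unit vectors such that $\max_{u\in U}(u^T\xi)^2\ge\frac23\|\xi\|^2$ for all $\xi\in\mathbb R^c$. The instance is

$$\min\{w\mid w\ge g_u(x)\ \forall u\in U,\ (x,w)\in[-1,1]^n\},\qquad g_u(x)=\tfrac32(u^TAx)^2-\|Ax\|^2.$$

Since $\max_ug_u\ge0$, we have $v_\epsilon\ge-\epsilon$. Each member of a certificate therefore has hull bound at least $-2\epsilon$.

The slices of the members at $w=-3\epsilon$ cover $[-1,1]^p$. Let $T=\ker A$, and let $P$ be a slice for which $P\cap T$ has positive $(p-c)$-dimensional volume. It suffices to bound this volume from above.

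The convex hull of $\{(g_u(x))_{u\in U}\mid x\in P\}$ contains no vector with all entries at most $-3\epsilon$. By separation, some convex combination $g$ of the $g_u$ satisfies $g>-3\epsilon$ on $P$. We can write

$$g(x)=(Ax)^T(\tfrac32W-I)(Ax),$$

where $W$ is positive semidefinite with trace one. Its second largest eigenvalue is at most $1/2$. Thus $g(x)\le-\frac14\|Ax\|^2$ whenever $Ax$ is orthogonal to a fixed top eigenvector of $W$.

Let $z$ be the centroid of $P\cap T$, and put $K=\{y\mid z\pm y\in P\}$. Since $Az=0$, we have $g>-3\epsilon$ on $K$. By (1), $\operatorname{vol}(P\cap T)=O(\operatorname{vol}(K\cap T))$. Both parts use the following claim.

*Claim. If $K$ contains two vectors of length at least $\rho$ with disjoint supports of total size at most $c$, then $\rho=O(\sqrt\epsilon)$.*

Call the vectors $y'$ and $y''$. Choose $y=\alpha y'+\beta y''$, with $|\alpha|+|\beta|=1$, so that $Ay$ is orthogonal to the top eigenvector. Then $y\in K$ and $\|y\|^2\ge\rho^2/2$. If $\sigma>0$ is the least singular value of any $c$ columns of $A$, then $-3\epsilon<g(y)\le-\sigma^2\rho^2/8$. This proves the claim.

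(a) Here $K$ is a symmetric box. Let $y\in K\cap T$. The columns of $A$ are nonzero and $Ay=0$, so two entries of $y$ have magnitude at least a constant times $\|y\|$. Keeping either entry and setting the others to zero gives a vector in $K$. The claim yields $\|y\|=O(\sqrt\epsilon)$. Hence $\operatorname{vol}(P\cap T)=O(\epsilon^{(n-3)/2})$.

(b) Here $K$ is defined by two-variable inequalities. Such a set is closed under the coordinatewise median of three points, an instance of the majority closure familiar in constraint satisfaction [11]. To verify this, consider $\alpha y_i+\beta y_j\le\theta$. Two of the three points have $\alpha y_i$ at least its median value, and two have $\beta y_j$ at least its median value. One point has both properties, so the median satisfies the inequality.

Suppose that $K$ contains a $c$-dimensional ball of radius $\rho$ centered at the origin. Choose a largest $c\times c$ minor of a basis of its span. By Cramer's rule, we obtain coordinates $i_1,\dots,i_c$ and a basis $y^1,\dots,y^c$ with $y^k_{i_l}=\delta_{kl}$ and all entries in $[-1,1]$. Assign each coordinate $i$ to a class $k$ maximizing $|y^k_i|$. In particular, $i_k$ lies in class $k$.

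Fix $k$ and put $\rho'=\rho/(2\sqrt p)$. For each coordinate $i$ in a class $l\ne k$, there is $\theta\in[-1,1]$ such that $\rho'(y^k-\theta y^l)$ vanishes at $i$. This vector lies in $K$ and has entry $\rho'$ at $i_k$. Combine all these vectors by repeated use of the operation $(y,y')\mapsto\operatorname{med}(y,y',0)$. The result lies in $K$, is supported on class $k$, and has entry $\rho'$ at $i_k$.

The two smallest classes have total size at most $2p/c\le c$, so the claim gives $\rho=O(\sqrt\epsilon)$. Thus all but $c-1$ of the $p-c$ semiaxes of the John ellipsoid of $K\cap T$ have length $O(\sqrt\epsilon)$. The others are bounded, and $\operatorname{vol}(P\cap T)=O(\epsilon^{(n-2c)/2})$. □

### 5.2. A Bilinear Family

For $b\ge1$, consider the bilinear program

$$\min\Big\{\sum_{j=1}^b\det(u_j,w_j)\ \Big|\ w_j=s_ju_j,\ \ u_j,w_j\in[0,1]^2,\ \ s_j\in[0,1]\ \ \forall j\Big\}.\tag{9}$$

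It has $5b$ variables and at most $d=3b$ degrees of freedom. Each summand is the difference between two groupings of the monomial $s_ju_{j1}u_{j2}$, so the objective vanishes on the feasible set.

We need a bound on how much of this set a convex body can contain. Inequalities of this kind were studied by Oberlin [15].

**Lemma 6.** *There is a constant $C_b$ such that, for every compact convex $K\subset\mathbb R^{4b}$, the set $\{(u,s)\in\mathbb R^{3b}\mid(u_j,s_ju_j)_{j\le b}\in K\}$ has measure at most $C_b\operatorname{vol}(K)^{1/2}$.*

*Proof.* Let $b=1$, and let $\alpha(s)$ be the area of $\{u\mid(u,su)\in K\}$. The map $(u,u')\mapsto\frac12(u+u',su+s'u')$ has determinant $(s-s')^2/16$. By convexity,

$$(s-s')^2\alpha(s)\alpha(s')\le16\operatorname{vol}(K).$$

We may assume $\alpha_0=\sup\alpha>0$. Choose $s'$ with $\alpha(s')\ge\alpha_0/2$. Then

$$\alpha(s)\le\min\Big\{\alpha_0,\ \frac{32\operatorname{vol}(K)}{\alpha_0(s-s')^2}\Big\},$$

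whose integral is $O(\operatorname{vol}(K)^{1/2})$.

For $b>1$, let $K'$ be the projection of $K$ onto the last four coordinates, and let $\beta$ be the largest volume of a fiber. Induction and Fubini's theorem bound the measure by a constant times $(\beta\operatorname{vol}(K'))^{1/2}$. Averaging a largest fiber with the points of $K$ gives $\operatorname{vol}(K)\ge2^{-4b}\beta\operatorname{vol}(K')$. □

**Theorem 5.** *For problem (9), with $d=3b$, the following hold.*

*(a) There is an $\epsilon$-certificate for $v_{LP}$ consisting of $O(\epsilon^{-d/3})$ Cartesian products of triangles and intervals.*

*(b) Every $\epsilon$-certificate for $v_H$ consisting of boxes has $\Omega(\epsilon^{-d/2})$ members.*

*(c) For fixed $\ell$, every $\epsilon$-certificate for $v_H$ whose members are each defined by at most $\ell$ inequalities has $\Omega(\epsilon^{-d/3}/\log^\ell(1/\epsilon))$ members.*

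*Proof.* Since $\det(u,w)=\det(u,w-su)$, we have $-2b\epsilon\le v_\epsilon\le0$.

(a) Divide the range of each $s_j$ into intervals $[\sigma_j,\sigma_j+h]$, where $h=1/\lceil4b/\epsilon\rceil$. On each resulting box, the relaxation implies $0\le w_{ji}-\sigma_ju_{ji}\le h$. Branch along $w_{ji}-\sigma_ju_{ji}=\pm2h$ for all $j,i$. The outer pieces have infeasible relaxations.

On the remaining piece, multiplying the new inequalities by $u_{j1}\ge0$ and $u_{j2}\ge0$ gives

$$\langle\det(u_j,w_j)\rangle=\langle\det(u_j,w_j-\sigma_ju_j)\rangle\ge-4h.$$

Its bound is therefore at least $-\epsilon$. There are $O(\epsilon^{-b})$ pieces. Each is a product of intervals for the $s_j$ and polygons with at most six sides in the $(u_{ji},w_{ji})$ planes. Triangulate these polygons.

For (b) and (c), let $P$ be a member of the certificate that contains a feasible point. The convex hull over $P$ of the vectors

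$$\Big((w_j-s_ju_j)_j,\ \sum_j\det(u_j,w_j)\Big)$$

misses the ray $\{(0,\theta)\mid\theta\le-(2b+2)\epsilon\}$. Separate the two sets strictly. The last coefficient of the separating functional is positive, because $P$ contains a feasible point. We obtain vectors $\mu_j\in\mathbb R^2$ such that, on $P$,

$$g=\sum_j\big[\det(u_j,w_j)-\det(\mu_j,w_j-s_ju_j)\big]=\sum_j\det(u_j-\mu_j,\,w_j-s_j\mu_j)\ge-(2b+2)\epsilon.\tag{10}$$

The function $g$ vanishes at feasible points. No constant below depends on the $\mu_j$.

(b) Consider the feasible points with all $u_{ji},s_j\in[\frac12,1]$. In logarithmic coordinates they form a convex set of dimension $3b$, and those in the box $P$ form a convex subset $S$. Suppose that $S$ has positive volume. Let $z$ be the feasible point corresponding to its centroid, and let $\omega(\cdot)$ denote the width of $S$ in a given coordinate.

All original coordinates of these points lie in $[\frac14,1]$. By (1), $P$ therefore contains a box centered at $z$ whose sides are at least a constant times the widths $\omega$. If $z\pm y\in P$, averaging (10) at these two points shows that the quadratic part of $g$ at $y$ is at least $-(2b+2)\epsilon$. Choosing $y$ with two nonzero entries of suitable signs gives

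$$\omega(u_{j1})\,\omega(w_{j2})=O(\epsilon),\qquad\omega(u_{j2})\,\omega(w_{j1})=O(\epsilon).$$

The three smallest of these four widths have product $O(\epsilon^{3/2})$. Any three of the four logarithms are linear coordinates for the feasible points of block $j$. Hence $\operatorname{vol}(S)=O(\epsilon^{3b/2})$, which proves (b).

(c) Measure feasible points by their parameters $(u,s)\in[0,1]^{3b}$. Normalize each inequality $\alpha\ge0$ defining $P$ so that its coefficient vector, including the constant term, has length one. After substituting $w_j=s_ju_j$, the function $\alpha$ is a polynomial of degree at most two with the same coefficients. By the multivariate Remez inequality [5], such a polynomial satisfies $|\alpha|\le\theta$ on a set of measure $O(\sqrt\theta)$.

Discard the feasible points of $P$ at which some $\alpha\le\epsilon^{2b}$. They have measure $O(\epsilon^b)$. Split the rest into $O(\log^\ell(1/\epsilon))$ classes, on each of which every $\alpha$ varies by a factor of at most two. If $z,z'$ lie in one class, then both $(z+z')/2$ and $2z-z'$ lie in $P$.

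Write $g=h\circ\psi$, where $\psi=(u_j-\mu_j,w_j-s_j\mu_j)_j$ is affine and $h$ is the sum of $b$ determinants. Thus $h$ is a fixed nondegenerate quadratic form on $\mathbb R^{4b}$. Let $H$ be its matrix. Since $g(z)=g(z')=0$,

$$g(z+\theta(z'-z))=\theta(\theta-1)\,h\big(\psi(z')-\psi(z)\big).$$

Applying (10) at $\theta=1/2$ and $\theta=-1$ gives $|h(\psi(z')-\psi(z))|=O(\epsilon)$.

Let $K$ be the closed convex hull of the image of the class under $\psi$. For any square matrix $E$ with columns in $K-K$, Lemma 2 shows that the entries of $E^THE$ are $O(\epsilon)$. Hence $|\det E|=O(\epsilon^{2b})$. A convex body has volume at most a constant times that of its largest inscribed simplex, so $\operatorname{vol}(K)=O(\epsilon^{2b})$.

At feasible points, $\psi=(u_j-\mu_j,s_j(u_j-\mu_j))_j$. Lemma 6, after translating the $u_j$, shows that the class has measure $O(\epsilon^b)$. Each member therefore covers measure $O(\epsilon^b\log^\ell(1/\epsilon))$, which proves (c). □

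## 6. Conclusions and Future Directions

For QCQP of fixed size, changing the shape of the cells reduces the worst-case exponent from about $n/2$ to at most $n/3$, with bounds still obtained from products of pairs of linear inequalities. The gain comes from fitting the cells to the nearly stationary Lagrangians, and it is not visible in the envelope errors of individual terms. Triangles realize the full gain on problem (9). In the worst case their exponent remains $n/2-O(\sqrt n)$.

Our results count nodes as $\epsilon\to0$. The constants may grow rapidly with $n$ and $m$, and we report no computations. Choosing $E$ is a nonconvex problem, although its numbers of variables and constraints do not depend on $\epsilon$. A cheap approximation to it is the first requirement for an implementation.

Two theoretical questions remain. For cells with a bounded number of facets, Theorems 3 and 5 determine the exponent in terms of $d$ when $d$ is divisible by three. In terms of $n$ alone, they only place it between $n/5$ and $n/3$ when $n$ is divisible by five. We also do not know whether trees whose leaves have unboundedly many facets can improve on $d/3$ in the worst case.
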